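# A short proof of corrected oracle properties for model selection in linear mixed effect models

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62H12, 62J05, 62J07

*Keywords:* Linear mixed model; SCAD penalty; Oracle property; Exact penalty; Random effect selection

**Abstract**

Peng and Lu (2012) select the fixed and random effects of a linear mixed model by SCAD-penalized least squares, and state an oracle theorem for each step. We give a short, self-contained proof in their setting of fixed dimensions, bounded cluster sizes and root-$n$ consistent preliminary estimates. The fixed effect theorem and the sparsity of the random effect variances are proved as stated. For normal errors, we also prove that the estimated covariance matrix of the active random effects is asymptotically normal. The limiting covariance printed by Peng and Lu is incorrect, and we supply the correct one. It is the oracle covariance if their rule for deleting random effects is built into the minimization and the estimates are recomputed from the retained covariates. Without that rule, we find the limit explicitly and show that it can differ from the oracle limit.

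## 1. Introduction

Observations often come in clusters, such as pupils within schools or repeated visits of one patient. The linear mixed effect model [9] describes such data by coefficients common to all clusters and by random coefficients that vary between them. Choosing a model means deciding which common coefficients vanish and which random coefficients have zero variance.

Many penalized methods address this problem; see the review by Müller et al. [11]. Bondell et al. [3] penalize a likelihood, and Fan and Li [7] work with a proxy for the unknown covariance matrix. Ahn et al. [1] and Chen et al. [4] start from moment equations. Peng and Lu [12] apply the SCAD penalty [6] to a moment estimator of the kind studied by Swamy [14] and Sun et al. [13]. Their main result, Theorems 3.1 and 3.2 of [12], asserts that each of their two criteria has a sparse local minimizer that is asymptotically distributed as if the true model were known.

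The other methods use different criteria, and the only proof of this result that we know is the original one. It locates minimizers by expanding the criteria on shrinking spheres, and then obtains sparsity from separate estimates of derivatives. It also relies on a long variance calculation and on a limit theorem quoted from [13].

In this paper, we write each minimizer down as a restricted least squares estimate and check it with one inequality. The only facts needed about the penalty are that it is linear near zero and constant far from zero. No expansion of the penalty, logarithmic rate or argument by contradiction is used, and no result is taken from [12] or [13].

The devices have precedents. Checking that the oracle estimate is a local SCAD minimizer is the approach of Kim et al. [8], and our fixed effect proof adapts it to estimated weights. For random effects, we combine exact penalization by a distance function [5] with the observation that a square-root penalty is locally exact at every positive weight; see Wu et al. [15]. Linearizing a constrained estimate through its Lagrange multipliers goes back to Aitchison and Silvey [2]. What we need of these ideas is proved directly.

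One assertion of [12] cannot be proved verbatim: the covariance formula in its Theorem 3.2(b) is false. We prove that part with the correct covariance, and all other parts of the two theorems as stated. The random effect problem in [12] can be read with or without a deletion rule, and we treat both readings.

Section 2 deals with the unpenalized estimator, and Section 3 states the selection theorems. Section 4 gives two examples which show that the corrections are necessary. A discussion follows, and the proofs are in Appendix A.

## 2. A moment estimator for the linear mixed effect model

The model is
$$Y_i=X_i\beta+u_i,\qquad u_i=Z_ib_i+\epsilon_i,\qquad i=1,\dots,m,\tag{2.1}$$
where $X_i$ and $Z_i$ are given $n_i\times p$ and $n_i\times q$ matrices. Put $n=\sum_i n_i$. The dimensions $p,q$ and the parameters stay fixed as $m\to\infty$. Norms are Euclidean or Frobenius.

### 2.1. The unpenalized estimates

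Write
$$H_i=(Z_i^TZ_i)^{-1},\qquad \bar H=\frac1m\sum_iH_i,\qquad P_i=Z_iH_iZ_i^T.$$
Given an estimate $\hat\beta$, put
$$\hat u_i=Y_i-X_i\hat\beta,\qquad \hat b_i=H_iZ_i^T\hat u_i,\qquad \hat\sigma^2=\frac{\sum_i\hat u_i^T(I-P_i)\hat u_i}{n-qm}.$$
For an $m\times q$ matrix $B$ with rows $v_i^T$ and columns $B_k$, define
$$L(B)=\frac12\sum_i\|\hat u_i-Z_iv_i\|^2,\qquad D(B)=\frac{B^TB}{m\hat\sigma^2}-\bar H.\tag{2.2}$$
The matrix $\hat B$ with rows $\hat b_i^T$ minimizes $L$. The unpenalized covariance estimate is $\hat D=D(\hat B)$.

### 2.2. Asymptotic properties

*Notations.* Let
$$c_1=\lim\frac n{n-qm},\quad c_2=\lim\frac nm,\quad \Gamma=\lim\bar H,\quad \Delta_2=\lim\frac1m\sum_iH_i\otimes H_i.$$
As in [12], the limits of design averages that appear in a statement are assumed to exist. The operator $\operatorname{vec}$ stacks the columns of a matrix, and $\operatorname{vech}$ stacks its lower triangle. The commutation matrix $K$ is defined by $K\operatorname{vec}M=\operatorname{vec}M^T$.

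*Regularity conditions:*

(A) The errors $\epsilon_{ij}$ are i.i.d. with mean zero and variance $\sigma^2>0$. The $b_i$ are i.i.d., independent of the errors, with mean zero and covariance $\sigma^2D$. Both have finite fourth moments.

(B) The entries of the $Z_i$ are uniformly bounded.

(C) The eigenvalues of the $Z_i^TZ_i$ are bounded away from zero, and $m^{-1}\sum_iX_i^TX_i$ has a positive definite limit.

(D) The $n_i$ are bounded, and $c_2>q$.

**Comment:** These conditions are implied by those of [12], where $c_2>q$ appears as the finiteness of $c_1$. The proofs also cover random covariates independent of the $b_i$ and $\epsilon_i$, provided the conditions hold almost surely with nonrandom bounds and limits. One then applies Chebyshev's inequality and the central limit theorem conditionally on the covariates.

**Lemma 2.1.** *Assume* (A)–(D), *and let $M_i$ be uniformly bounded, nonrandom $n_i\times n_i$ matrices. Then*
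$$\sum_iX_i^TM_iu_i=O_p(\sqrt m),\qquad \sum_i\{u_i^TM_iu_i-E(u_i^TM_iu_i)\}=O_p(\sqrt m).$$
*If $\hat\beta$ is $\sqrt n$-consistent, then also*
$$\sum_i\hat u_i^TM_i\hat u_i=\sum_iu_i^TM_iu_i+O_p(1).$$

**Proposition 2.1.** *Assume* (A)–(D), *and let $\hat\beta$ be $\sqrt n$-consistent. Then $\hat\sigma^2-\sigma^2$ and $\hat D-D$ are $O_p(n^{-1/2})$. If the errors are normal, then*
$$\sqrt n\operatorname{vec}(\hat D-D)\xrightarrow{d}\mathcal N(0,c_2\Omega),$$
*where*
$$\begin{aligned}\Omega={}&\sigma^{-4}\operatorname{Cov}\{\operatorname{vec}(b_1b_1^T)\}+(I+K)(D\otimes\Gamma+\Gamma\otimes D)\\&+(I+K)\Delta_2+\frac{2c_1}{c_2}\operatorname{vec}(D+\Gamma)\operatorname{vec}(D+\Gamma)^T.\end{aligned}\tag{2.3}$$

**Comment:** For normal errors, and after passing to $\operatorname{vech}$, the matrix $\Delta$ of [12] differs from (2.3) by two factors. It multiplies the second term by $\sigma^{-2}$ and the last term by $1+2\gamma$, where
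$$\gamma=\lim\,(n-qm)^{-1}\sum_{i,j}\{1-(P_i)_{jj}\}^2.$$
The printed formula becomes correct once that $\sigma^{-2}$ is removed and its $1+\gamma$ is changed to $1-\gamma$. The factor $1+\gamma$ already appears in Theorem 2 of [13].

## 3. Selecting fixed and random effect components

Order the covariates so that $\beta_j\ne0$ exactly for $j\le s$, and $D_{kk}>0$ exactly for $k\le q_1$. Then $b_{ik}=0$ almost surely for $k>q_1$. Split $\beta$ into $\beta_{(1)}\in\mathbb R^s$ and $\beta_{(2)}=0$. Let $X_{i1}$ and $Z_{i1}$ consist of the active columns, and let $D_1$ be the leading $q_1\times q_1$ block of $D$.

### 3.1. The penalized criteria

The SCAD penalty $p_\lambda$, with $\lambda>0$ and a fixed constant $a>2$, satisfies
$$p_\lambda(t)=\lambda t\ \text{ on }[0,\lambda],\qquad p_\lambda\text{ is constant on }[a\lambda,\infty).\tag{3.1}$$

*Step 1: random effects.* Given $\hat\beta$, the criterion is
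$$Q(B)=L(B)+n\sum_{k=1}^qp_\xi\big(|D_{kk}(B)|^{1/2}\big).\tag{3.2}$$
This is the function minimized in the proof of Theorem 3.2 of [12], apart from the factor $1/2$ in $L$, which affects none of our arguments. Section 3.1 of [12] also deletes any random effect whose estimated variance is negative, by setting its coefficients and its row and column of the covariance estimate to zero. This leads to two formulations.

**(I) Without deletion.** Minimize $Q$ over all $m\times q$ matrices, and estimate $D$ by $D(B)$.

**(II) With deletion.** Let $A$ be the set of nonzero columns of $B$. Compute $\hat\sigma^2$, $\bar H$, $D(B)$ and $Q(B)$ in the model that retains only the columns $A$ of $B$ and of the $Z_i$. Call $B$ *admissible* if the resulting $D(B)$ has no negative diagonal entry, so that nothing is left to delete. Minimize over admissible $B$, and estimate $D$ by $D(B)$ bordered with zeros.

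Formulation (II) is our formalization of the rule. The recomputation is not spelled out in [12], but it matches the conclusion stated there, in which $Z_i$ and $q$ are replaced by $Z_{i1}$ and $q_1$.

*Step 2: fixed effects.* Given a symmetric estimate $\check D$ of $D$, put
$$W_i=(I+Z_iDZ_i^T)^{-1},\qquad \check W_i=(I+Z_i\check DZ_i^T)^{-1}.$$
The criterion is
$$F(\theta)=\frac12\sum_i(Y_i-X_i\theta)^T\check W_i(Y_i-X_i\theta)+n\sum_{j=1}^pp_\lambda(|\theta_j|).\tag{3.3}$$

### 3.2. Asymptotic properties

**Theorem 3.1.** *Assume* (A)–(D). *Let $\check D$ be $\sqrt n$-consistent, and let $\lambda\to0$ and $\sqrt n\lambda\to\infty$. There is an estimate $\beta^*=\beta+O_p(n^{-1/2})$ that is a local minimizer of $F$ with probability tending to one and has the following properties.*

(a) *Sparsity: $\beta^*_{(2)}=0$.*

(b) *Asymptotic normality: $\sqrt n(\beta^*_{(1)}-\beta_{(1)})\xrightarrow{d}\mathcal N(0,\Sigma_1)$, where*
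$$\Sigma_1=\lim\sigma^2\Big(\frac1n\sum_iX_{i1}^TW_iX_{i1}\Big)^{-1}.$$
*Replacing $W_i$ by $\check W_i$ gives the same limit in probability.*

For the random effects, let $\Omega_1$ be the matrix (2.3) of the true submodel, which has covariates $Z_{i1}$ and $q_1$ random effects. Let $J$ have columns $e_k\otimes e_k$, $k>q_1$, so that $J^T\operatorname{vec}M$ lists the inactive diagonal entries of $M$. Let $T$ extract the leading block, $T\operatorname{vec}M=\operatorname{vec}M_1$, and put
$$\Pi=T\{I-\Delta_2J(J^T\Delta_2J)^{-1}J^T\},\tag{3.4}$$
with $\Pi=I$ if $q_1=q$. The inverse exists because (B)–(D) make $\Delta_2$ positive definite. Finally, let $R^+=(R^TR)^{-1}R^T$, where $R\operatorname{vech}M=\operatorname{vec}M$ for symmetric $q_1\times q_1$ matrices $M$.

**Theorem 3.2.** *Assume* (A)–(D). *Let $\hat\beta$ be $\sqrt n$-consistent, and let $0<\xi\to0$. In each of the formulations* (I) *and* (II), *there is a matrix $B^*$ that is a local minimizer with probability tending to one. Its covariance estimate satisfies $D^*=D+O_p(n^{-1/2})$ and has the following properties.*

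(a) *Sparsity: with probability tending to one, $D^*_{kk}=0$ for all $k>q_1$.*

(b) *Asymptotic normality: if the errors are normal, then*
$$\sqrt n\operatorname{vech}(D_1^*-D_1)\xrightarrow{d}\mathcal N\big(0,\;c_2R^+\Omega^*(R^+)^T\big),$$
*where $\Omega^*=\Pi\Omega\Pi^T$ in* (I), *and $\Omega^*$ is the oracle matrix $\Omega_1$ in* (II).

**Comment:** The tuning condition in Theorem 3.2 of [12], $\xi=O(\sqrt{\log n/n})$, is a special case of ours. In (II), the minimizer is the least squares estimate in the true submodel. The penalty has zero derivative at its retained components, so it is also a fixed point, on those components, of the ridge update (3.14) of [12].

## 4. Two examples

In both examples $n_i=3$, $X_i=(1,1,1)^T$, the errors are $\mathcal N(0,1)$, and $\hat\beta$ is $\sqrt n$-consistent. There is one active random effect, with law $\mathcal N(0,2)$ and covariate $(1,0,0)^T$.

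Let $x,y,z\in\mathbb R^m$ collect the three coordinates of the $\hat u_i$. By Lemma 2.1, their inner products can be computed, up to $O_p(1)$, from the coordinates of the $u_i$. These are independent centered normal variables with variances $3,1,1$.

### 4.1. Example I: the printed covariance is incorrect

Take $q=q_1=1$. In either formulation, a local minimizer with consistent $D^*$ lies where the penalty is constant, with probability tending to one. It therefore equals $\hat B=x$, and
$$D^*-2=\frac{2\|x\|^2}{\|y\|^2+\|z\|^2}-3=\frac1m\sum_i\Big\{x_i^2-\frac32(y_i^2+z_i^2)\Big\}+o_p(m^{-1/2}).$$
The limiting variance of $\sqrt m(D^*-2)$ is $18+9=27$.

Here $\Gamma=\Delta_2=\gamma=1$ and $c_1/c_2=1/2$. Formula (2.3) gives $8+8+2+9=27$, whereas the formula of [12] gives $8+8+2+27=45$. Hence no local minimizer has the printed limit.

### 4.2. Example II: without deletion, the oracle limit can fail

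Add an inactive random effect with covariate $(1,1,0)^T$, and use formulation (I). Then
$$H_i=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad m\hat\sigma^2=\|z\|^2,$$
$$2L(B)=\|x-B_1-B_2\|^2+\|y-B_2\|^2+\|z\|^2.$$
With probability tending to one, any sparse local minimizer with consistent $D_{11}^*$ is a local minimizer of $L$ subject to $\|B_2\|^2=m\hat\sigma^2$. For $m\ge2$, the distance to $y\neq0$ has only one local minimum on that sphere. So $B_2=ty$ and $B_1=x-ty$, where $t=\sqrt m\,\hat\sigma/\|y\|\to1$ in probability. Therefore
$$D_{11}^*-2=\frac{\|x\|^2-2t\,x^Ty}{m\hat\sigma^2}-3=\frac1m\sum_i(x_i^2-2x_iy_i-3z_i^2)+o_p(m^{-1/2}).$$
The limiting variance of $\sqrt m(D_{11}^*-2)$ is $18+12+18=48$. This agrees with $\Pi\Omega\Pi^T$, since $\Pi=(1,0,0,-1)$, and it exceeds the oracle value $27$. Taking $\hat\sigma^2$ from the true submodel would still leave the term $x_iy_i$, and would give $27+12=39$.

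## 5. Discussion

Each penalized step has a restricted least squares estimate as a local minimizer. For fixed effects, the slope of the penalty exceeds the score. For random effects without deletion, the square root in (3.2) dominates any Lipschitz change in the loss. With deletion, a small nonzero column has a negative variance estimate and is not admissible.

The last two mechanisms work for arbitrarily small $\xi>0$. This also shows the limits of the statements. Like those of [12], they concern the existence of a good local minimizer. They do not say that it is global, or that a particular iteration reaches it.

## Appendix A. Proofs

We write "w.h.p." for "with probability tending to one", and $C$ for constants that do not depend on $i$ or $m$. Conditions (A)–(D) have the following immediate consequences:

- $n\asymp m\asymp n-qm$, and $E\|u_i\|^4\le C$.
- The eigenvalues of $H_i$ and $W_i$ lie in $[1/C,C]$.
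- $\sum_i\|X_i\|^2=O(m)$ and $\max_{i\le m}\|X_i\|^2=o(m)$, because $m^{-1}\sum_i\|X_i\|^2$ converges.

**Proof of Lemma 2.1.** The first two sums have independent centered terms and variance $O(m)$, so Chebyshev's inequality applies. With $\delta=\beta-\hat\beta=O_p(m^{-1/2})$, the difference of the sums in the last assertion is
$$\delta^T\sum_iX_i^T(M_i+M_i^T)u_i+\delta^T\Big(\sum_iX_i^TM_iX_i\Big)\delta=O_p(1).\qquad\square$$

**Proof of Proposition 2.1.** Put
$$\eta_i=H_iZ_i^T\epsilon_i,\qquad V_i=(b_i+\eta_i)(b_i+\eta_i)^T,\qquad \rho_i=\epsilon_i^T(I-P_i)\epsilon_i.$$
Replacing $\hat u_i$ by $u_i$ turns $\hat b_i\hat b_i^T$ into $V_i$, and $\hat u_i^T(I-P_i)\hat u_i$ into $\rho_i$. Their means are $\sigma^2(D+H_i)$ and $\sigma^2(n_i-q)$. Lemma 2.1 thus gives $\hat\sigma^2=\sigma^2+O_p(m^{-1/2})$ and
$$\begin{aligned}\hat\sigma^2(\hat D-D)&=\frac1m\sum_i\hat b_i\hat b_i^T-\hat\sigma^2(D+\bar H)\\&=\frac1m\sum_i(V_i-EV_i)-\frac{D+\bar H}{n-qm}\sum_i(\rho_i-E\rho_i)+O_p(m^{-1}).\end{aligned}\tag{A.1}$$
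The right side is $O_p(m^{-1/2})$.

For normal errors, $b_i$, $\eta_i\sim\mathcal N(0,\sigma^2H_i)$ and $\rho_i\sim\sigma^2\chi^2_{n_i-q}$ are independent. Since $b_i$ and $\eta_i$ are centered, the four terms
$$b_ib_i^T,\qquad b_i\eta_i^T+\eta_ib_i^T,\qquad \eta_i\eta_i^T,\qquad\rho_i$$
are uncorrelated. After vectorization, their covariances are
$$\operatorname{Cov}\{\operatorname{vec}(b_1b_1^T)\},\quad \sigma^4(I+K)(D\otimes H_i+H_i\otimes D),\quad \sigma^4(I+K)(H_i\otimes H_i),\quad 2\sigma^4(n_i-q).$$
The second follows from $\operatorname{vec}(b\eta^T+\eta b^T)=(I+K)(\eta\otimes b)$. The third is the usual formula for normal fourth moments [10]. Hence the covariance of $\sqrt m$ times the vectorized leading part of (A.1) tends to $\sigma^4\Omega$.

The contribution of cluster $i$ to this normalized sum is bounded by $Cm^{-1/2}(1+\|b_i\|^2+\|\epsilon_i\|^2)$. The variable in parentheses is square integrable and has one of finitely many laws, so Lindeberg's condition holds. The central limit theorem and Slutsky's lemma finish the proof. $\square$

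**Proof of Theorem 3.1.** Uniformly in $i$,
$$\check W_i=W_i-W_iZ_i(\check D-D)Z_i^TW_i+O_p(n^{-1}).$$
Apply Lemma 2.1 to the coefficient of each entry of $\check D-D$, and use $\sum_i\|X_i\|\|u_i\|=O_p(n)$ for the remainder. This gives
$$\begin{aligned}U&:=\sum_iX_i^T\check W_iu_i=\sum_iX_i^TW_iu_i+O_p(1)=O_p(\sqrt n),\\ G&:=\sum_iX_i^T\check W_iX_i=\sum_iX_i^TW_iX_i+O_p(\sqrt n).\end{aligned}\tag{A.2}$$
In particular, the eigenvalues of $G/n$ lie in $[1/C,C]$ w.h.p.

Let $\beta^*$ minimize the quadratic part of $F$ subject to $\beta^*_{(2)}=0$. In block notation, $\beta^*_{(1)}-\beta_{(1)}=G_{11}^{-1}U_{(1)}$. The rate and (b) follow from (A.2) and Lyapunov's theorem, since
$$n^{-2}\sum_iE\|X_i^TW_iu_i\|^4\le Cn^{-1}\max_{i\le m}\|X_i\|^2\to0.$$

The score $g=U-G(\beta^*-\beta)$ has $g_{(1)}=0$ and is $O_p(\sqrt n)$. So w.h.p. $|g_j|<n\lambda$ for $j>s$, and $|\beta_j^*|>a\lambda$ for $j\le s$. On this event, (3.1) gives, for all sufficiently small $h$,
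$$F(\beta^*+h)-F(\beta^*)=\frac12h^TGh+\sum_{j>s}(n\lambda|h_j|-g_jh_j)\ge0.\qquad\square$$

**Proof of Theorem 3.2.** *Formulation* (I). Let
$$S=\{B:D_{kk}(B)=0\text{ for all }k>q_1\}.$$
Since $S$ is closed and nonempty and $L$ is coercive, $L$ has a minimizer $B^*$ on $S$, which we choose measurably. Then (a) holds by construction.

*Rate.* With $r_k^2=m\hat\sigma^2\bar H_{kk}$, we have $D_{kk}(B)=(\|B_k\|^2-r_k^2)/(m\hat\sigma^2)$. Rescaling the inactive columns to the lengths $r_k$ shows that
$$\operatorname{dist}(B,S)\le\sum_{k>q_1}\big|\|B_k\|-r_k\big|\le C\hat\sigma\sqrt m\sum_{k>q_1}|D_{kk}(B)|.\tag{A.3}$$
The difference $L(B)-L(\hat B)$ lies between two positive constant multiples of $\|B-\hat B\|^2$. By (A.3) and Proposition 2.1,
$$\|B^*-\hat B\|\le C\operatorname{dist}(\hat B,S)=O_p(1).\tag{A.4}$$
As $\|\hat B\|^2=m\hat\sigma^2\operatorname{tr}(\hat D+\bar H)=O_p(m)$, it follows that $D^*-\hat D$, and hence $D^*-D$, is $O_p(m^{-1/2})$.

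*Local minimality.* W.h.p. $D^*_{kk}>(a\xi)^2$ for all $k\le q_1$. Fix such a sample. Near $B^*$ the active penalties are constant and $L$ is Lipschitz. Comparing $B$ with a nearest point of $S$, which is also near $B^*$, and using (A.3), we get
$$L(B)\ge L(B^*)-\ell\sum_{k>q_1}|D_{kk}(B)|$$
for a finite $\ell$ that may depend on the sample. By (3.1), for $B$ close to $B^*$,
$$Q(B)-Q(B^*)\ge\sum_{k>q_1}\big\{n\xi|D_{kk}(B)|^{1/2}-\ell|D_{kk}(B)|\big\}.$$
Each term is nonnegative once $B$ is close enough, because $D_{kk}(B)\to0$ as $B\to B^*$.

*Limit law.* The constraints $\|B_k\|^2=r_k^2$ have nonzero, mutually orthogonal gradients. So there is a matrix of Lagrange multipliers $\Lambda=\operatorname{diag}(0,\dots,0,\mu_{q_1+1},\dots,\mu_q)$ such that the rows $b_i^{*T}$ of $B^*$ satisfy
$$H_i^{-1}(b_i^*-\hat b_i)+\Lambda b_i^*=0.$$
Taking coordinate $k$ and summing squares over $i$ gives $|\mu_k|r_k\le C\|B^*-\hat B\|$. Thus $\Lambda=O_p(m^{-1/2})$ by (A.4). Uniformly in $i$,
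$$b_i^*=(I+H_i\Lambda)^{-1}\hat b_i=\{I-H_i\Lambda+O_p(m^{-1})\}\hat b_i,$$
and therefore
$$D^*=\hat D-\frac1{m\hat\sigma^2}\sum_i\big(H_i\Lambda\hat b_i\hat b_i^T+\hat b_i\hat b_i^T\Lambda H_i\big)+O_p(m^{-1}).$$
Lemma 2.1, applied to the coefficient of each $\mu_k$, lets us replace $\hat b_i\hat b_i^T/\hat\sigma^2$ by $D+H_i$ at a total cost of $O_p(m^{-1})$. The inactive rows of $D$ vanish, so $\Lambda D=0$ and
$$D^*=\hat D-\frac2m\sum_iH_i\Lambda H_i+O_p(m^{-1}).$$
Writing $\operatorname{vec}\Lambda=J\mu$, we obtain
$$\operatorname{vec}(D^*-D)=\operatorname{vec}(\hat D-D)-2\Delta_2J\mu+o_p(m^{-1/2}).$$
Now multiply by $\Pi$. Since $J^T\operatorname{vec}(D^*-D)=0$ and $\Pi\Delta_2J=0$,
$$\operatorname{vec}(D_1^*-D_1)=\Pi\operatorname{vec}(\hat D-D)+o_p(m^{-1/2}).$$
Part (b) follows from Proposition 2.1.

*Formulation* (II). Every submodel that contains the active columns is a correct model satisfying (A)–(D), so Proposition 2.1 applies to it. In particular, w.h.p. $\hat\sigma^2>0$ in each of these finitely many submodels.

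Let $B^*$ minimize $L$ subject to $B_k=0$ for $k>q_1$. Then $D^*$ is the unpenalized estimate in the true submodel, bordered with zeros. This gives (a), and Proposition 2.1 gives the rate and (b). W.h.p. $D^*_{kk}>(a\xi)^2$ for all $k\le q_1$, so $B^*$ is admissible.

Fix such a sample and let $B$ be close to $B^*$. Its active columns are nonzero. If an inactive column $B_k$ were nonzero, its variance estimate would be close to $-\bar H_{kk}<0$, with $\bar H$ computed in the corresponding submodel. Hence every admissible $B$ near $B^*$ has zero inactive columns. For these $B$ the penalty is constant by (3.1), and $L(B)\ge L(B^*)$. $\square$
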